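# A short proof of convergence for monotone approximations of the dynamic programming equation of quantum spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Sridharan and James for the discounted Hamilton–Jacobi–Bellman (HJB) equation of a right invariant control system on $SU(2^n)$. The theorem says that the solutions of a monotone, consistent scheme converge uniformly to a given continuous viscosity solution, provided that they converge to it at the boundary of the target. The proof compares the discrete solutions with a single affine function of the matrix entries. It needs no half-relaxed limits, no comparison theorem and no a priori bound. For schemes defined by transition probabilities, it suffices to check the mean of one step. We do this for barycentric interpolation on uniformly parametrized triangulations.

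## 1. Introduction

Steering a system of spins to a prescribed unitary at least cost is a basic task in NMR and in the synthesis of quantum circuits [1, 2]. Dynamic programming turns this task into an HJB equation on the special unitary group, which has to be understood in the viscosity sense [3]. Sridharan and James [4] discretized the discounted equation on a triangulation of the group. Their main result [4, Theorem 2] is that the discrete solutions converge to the continuous viscosity solution everywhere, if they do so at the boundary of the target.

Their proof follows the method of Barles and Souganidis [5] (see also [6]), which remains the standard one; a recent extension is [7]. The method requires a uniform bound on the discrete solutions. It then shows that their upper and lower half-relaxed limits are a subsolution and a supersolution. It concludes with a comparison theorem for semicontinuous functions, here on a manifold [8], whose proof is a separate doubling of variables argument.

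A second method, due to Crandall and Lions [9] and applied to the Bellman equation in [10], doubles variables directly between the exact and the discrete solution. The closest versions of it to our setting are those of Deckelnick, Elliott, Miura and Styles [11], who work on surfaces with the ambient Euclidean distance, and of Liu and Qi [12], who treat finite horizon problems on compact Lie groups with the geodesic distance. These arguments use Lipschitz or Hölder data and a truncation error that is uniform over a family of test functions. The theorem of [4] assumes neither. Its consistency hypothesis concerns only the sign of the truncation error, for one test function at a time.

In this article we prove that theorem with one elementary lemma and one application of monotonicity. The quadratic penalty is that of [9], and the lemma is a form of the familiar fact that inf-convolution almost preserves supersolutions [3, Ch. II]. Two observations make these ideas sufficient.

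- The centre of the penalty can be frozen at its limit and the maximum taken again. This produces one fixed test function, so sign consistency is enough. The weight of the penalty also stays fixed.
- On the unitary group the squared Frobenius distance is affine in each argument and is preserved by the dynamics. The dynamics therefore cancel exactly, and only affine test functions occur. The same reduction to affine functions is familiar from Korovkin's theorem on spheres [13].

Sec. 2 describes the problem and Sec. 3 proves the lemma. Sec. 4 contains the convergence theorem and its proof, which is complete at that point. Sec. 5 checks monotonicity and consistency for the triangulation scheme and adds an error estimate, and Sec. 6 concludes.

## 2. Problem Description

### 2.1. System Description

Let $N=2^n$ and $\mathbf G=SU(N)$. We regard $\mathbf G$ as a subset of the space $\mathbb M$ of complex $N\times N$ matrices, with the real inner product $\langle p,q\rangle=\operatorname{Re}\operatorname{tr}(p^*q)$ and its norm. The system is

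$$\dot x=A(v)x,\qquad A(v)=\sum_{k=1}^m v_kX_k, \tag{1}$$

where $X_k\in\mathfrak{su}(N)$ and $v$ ranges over a compact subset of $\mathbb R^m$. Elements of $\mathbf G$ have norm $\sqrt N$, and $A(v)$ is skew-Hermitian. Hence, for $x,y\in\mathbf G$,

$$\|x-y\|^2=2N-2\langle x,y\rangle, \tag{2}$$

$$\langle x-y,\,A(v)x-A(v)y\rangle=0. \tag{3}$$

### 2.2. Problem Formulation

Fix a compact target $\mathcal T\subset\mathbf G$, a continuous running cost $\ell(x,v)$ and a discount factor $\lambda>0$. Put $\mathbf L^\circ=\mathbf G\setminus\mathcal T$ and let $\mathbf L$ be its closure, so that $\mathbf L\setminus\mathbf L^\circ=\partial\mathcal T$. Minimizing the discounted cost of reaching $\mathcal T$ leads to the HJB equation

$$\lambda V+H(x,\nabla V)=0\ \text{ in }\mathbf L^\circ,\qquad H(x,p)=\max_v\{-\langle p,A(v)x\rangle-\ell(x,v)\}. \tag{4}$$

For $\phi\in C^1(\mathbb M)$ write $\mathcal H\phi(x)=\lambda\phi(x)+H(x,\nabla\phi(x))$. Since $A(v)x$ is tangent to $\mathbf G$, this depends only on the restriction of $\phi$ to $\mathbf G$.

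Let $\mu(r)$ be the maximum of $|\ell(x,v)-\ell(y,v)|$ over all $v$ and all $\|x-y\|\le r$. Then $\mu(r)\to0$ as $r\to0$, and (3) gives

$$|H(x,p)-H(y,p)|\le\mu(\|x-y\|)\quad\text{whenever $p$ is a real multiple of $x-y$.} \tag{5}$$

## 3. Viscosity Solutions

**Definition.** A function $V\in C(\mathbf L)$ is a *viscosity solution* of (4) if, for every $\phi\in C^1(\mathbb M)$, the quantity $\lambda V(x)+H(x,\nabla\phi(x))$ is $\le0$ at each local maximum $x\in\mathbf L^\circ$ of $V-\phi$, and $\ge0$ at each local minimum $x\in\mathbf L^\circ$.

As in [4, Sec. 5], such a solution $V$ is given. In applications it is the value function, and it vanishes on $\partial\mathcal T$. We write $\operatorname{osc}V=\max V-\min V$. For a fixed $K>0$ and $x\in\mathbf L$ set

$$\phi_x(y)=V(x)+K\|x-y\|^2. \tag{6}$$

By (2), each $\phi_x$ agrees on $\mathbf G$ with an affine function.

**Lemma 1.** *Let $a,b\in\mathbf L$ satisfy $\phi_a(b)\le\phi_x(b)$ for all $x\in\mathbf L$. Then*

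$$K\|a-b\|^2\le V(b)-V(a)\le\operatorname{osc}V.$$

*If moreover $a\in\mathbf L^\circ$, then $\mathcal H\phi_a(b)\ge-\mu(\|a-b\|)$.*

*Proof.* The first claim is the case $x=b$. For the second, $V+K\|\cdot-b\|^2$ has a minimum at $a$, so $\lambda V(a)+H(a,p)\ge0$ with $p=2K(b-a)$. Now use $\nabla\phi_a(b)=p$, the inequality $\phi_a(b)\ge V(a)$, and (5). ∎

## 4. Approximating the Viscosity Solution

### 4.1. Setup for Discretization

For each small $h>0$ let $\mathbf L_h\subset\mathbf L$ be a finite set of nodes. Some of them are *boundary nodes*, and the largest distance from a boundary node to $\partial\mathcal T$ tends to $0$ with $h$. The others are *interior nodes*. The discrete solution $V^h:\mathbf L_h\to\mathbb R$ satisfies

$$V^h=F^hV^h\quad\text{at the interior nodes,} \tag{7}$$

where the operators $F^h$ have the following two properties.

**(M)** If $u\le w+c$ on $\mathbf L_h$ for a constant $c\ge0$, then $F^hu\le F^hw+c$.

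**(C)** If $\psi$ is affine, $x\in\mathbf L^\circ$ and $\mathcal H\psi(x)\ne0$, then $\psi(y)-F^h\psi(y)$ has the same strict sign as $\mathcal H\psi(x)$ for all sufficiently small $h$ and all interior nodes $y$ sufficiently near $x$.

These ask no more than [4] does. Property (C) follows from the consistency condition [4, Eq. (35)], which is imposed there for all $C^1$ functions. Property (M) follows from monotonicity, which is used in the proof of [4, Lemma 14], and the rule $F^h(u+c)=F^hu+\kappa_hc$ with $\kappa_h\le1$.

The factor $\kappa_h$ is printed in [4] as $\gamma_h^{-1}\ge1$. This is a misprint, since the scheme there has $\kappa_h=(1+\lambda\Delta t)^{-1}$. In fact a factor $\kappa_h\ge1$ contradicts consistency: on constants, $c-F^hc$ would be nonincreasing in $c$, whereas $\mathcal Hc=\lambda c+H(x,0)$ passes from negative to positive values.

### 4.2. Convergence of the Approximation

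**Theorem 2** (Sridharan and James). *Let $\lambda>0$ and let $V\in C(\mathbf L)$ be a viscosity solution of (4). Let $V^h$ solve (7), where $F^h$ satisfies (M) and (C). Assume that*

$$\lim_{y\to x,\ h\downarrow0}V^h(y)=V(x)\qquad\text{for all }x\in\partial\mathcal T. \tag{B}$$

*Then $\max_{\mathbf L_h}|V^h-V|\to0$. In particular, the limit in (B) holds for all $x\in\mathbf L$.*

*Proof.* The only property of $H$ that we use is (5). It and the other hypotheses are preserved when $V$, $V^h$, $H(x,p)$, $F^hu$ are replaced by $-V$, $-V^h$, $-H(x,-p)$, $-F^h(-u)$. It therefore suffices to rule out that $\max(V^h-V)>2\delta>0$ along a sequence $h\to0$.

Suppose that this happens. By (B), the continuity of $V$ and compactness, there is $r>0$ such that $\mu(r)<\lambda\delta$ and, for $x\in\mathbf L$ and $y\in\mathbf L_h$,

$$V^h(y)<V(x)+\delta\quad\text{whenever}\quad h,\ \|x-y\|,\ \operatorname{dist}(y,\partial\mathcal T)\le r. \tag{8}$$

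Fix $K>\operatorname{osc}V/r^2$ in (6).

*Choice of the test function.* Let $M_h$ be the maximum of $V^h(y)-\phi_x(y)$ over $x\in\mathbf L$ and $y\in\mathbf L_h$, attained with $x=x_h$. Taking $x=y$ shows that $M_h>2\delta$. Along a subsequence, $x_h\to a$.

Now freeze $a$, and let $c_h$ be the maximum of $V^h-\phi_a$ on $\mathbf L_h$, attained at $y_h$. Along a further subsequence, $y_h\to b$. Since $\phi_{x_h}\to\phi_a$ uniformly on $\mathbf L$, we have $M_h-c_h\to0$. Hence $c_h>\delta$ for small $h$, and for every $x\in\mathbf L$,

$$\phi_a(y_h)-\phi_x(y_h)=V^h(y_h)-\phi_x(y_h)-c_h\le M_h-c_h\to0.$$

Thus Lemma 1 applies to $a$ and $b$, and it gives $\|a-b\|<r$.

*Distance from the boundary.* For small $h$ we have $\|a-y_h\|<r$ and $V^h(y_h)=\phi_a(y_h)+c_h>V(a)+\delta$. By (8), $\operatorname{dist}(y_h,\partial\mathcal T)>r$. So $y_h$ is eventually an interior node, and both $a$ and $b$ lie in $\mathbf L^\circ$.

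*The contradiction.* Put $\psi=\phi_a+\delta$. Lemma 1 gives $\mathcal H\psi(b)\ge\lambda\delta-\mu(r)>0$, so by (C), $F^h\psi(y_h)<\psi(y_h)$ for small $h$. But $V^h\le\psi+(c_h-\delta)$ on $\mathbf L_h$, with equality at $y_h$. By (7) and (M),

$$V^h(y_h)\le F^h\psi(y_h)+c_h-\delta<\psi(y_h)+c_h-\delta=V^h(y_h),$$

which is impossible. ∎

The following two variants, which cover other settings mentioned in [4], have the same proof.

**Remark 3** (No discount). The theorem holds for $\lambda=0$ if $\ell\ge\ell_0>0$ and $V=0$ on $\partial\mathcal T$. For $s>1$ we have $H(x,sp)\ge sH(x,p)+(s-1)\ell_0$. So, with $sV$ in place of $V$, the last bound in Lemma 1 improves by $(s-1)\ell_0$, and (B) is unchanged. This margin replaces $\lambda\delta$ in the proof and gives $\limsup_h\max(V^h-sV)\le0$. For $0<s<1$ the inequality for $H$ is reversed, which gives $\liminf_h\min(V^h-sV)\ge0$. Now let $s\to1$.

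**Remark 4** (Other manifolds). Replace $\mathbf G$ by a compact submanifold of a Euclidean space, and $A(v)x$ by a continuous tangent field $f(x,v)$ that is $\Lambda$-Lipschitz in $x$. Assume (C) for quadratic functions. The last bound in Lemma 1 then acquires the extra error $2\Lambda K\|a-b\|^2\le2\Lambda(V(b)-V(a))$. By uniform continuity of $V$, this is absorbed by taking $r$ smaller.

## 5. Application to Triangulations

### 5.1. Transition Probabilities

The scheme of [4] is a Markov chain approximation in the sense of [14]. It has the form

$$F^hu(y)=\inf_v\ \frac{\tau\,\ell(y,v)+\sum_{z\in\mathbf L_h}P(y,z|v)\,u(z)}{1+\lambda\tau}, \tag{9}$$

with a time step $\tau=\tau_h(y)>0$ and transition probabilities $P$. Property (M) is immediate. The operator is a contraction in the maximum norm, so (7) has a unique solution for given values at the boundary nodes.

Let $\bar z(y,v)=\sum_zP(y,z|v)\,z\in\mathbb M$ be the mean of one step, and put

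$$\varepsilon_h=\sup_{y,v}\left\|\frac{\bar z(y,v)-y}{\tau}-A(v)y\right\|,$$

where $y$ runs over the interior nodes.

**Lemma 5.** *For the scheme (9), every affine function $\psi=\langle q,\cdot\rangle+c$ and every interior node $y$,*

$$\left|\frac{1+\lambda\tau}{\tau}\,(\psi-F^h\psi)(y)-\mathcal H\psi(y)\right|\le\|q\|\,\varepsilon_h. \tag{10}$$

*In particular, (C) holds if $\varepsilon_h\to0$.*

*Proof.* Since $\sum_zP(y,z|v)\psi(z)=\psi(\bar z)$, the first term in (10) equals

$$\lambda\psi(y)+\sup_v\{-\langle q,(\bar z-y)/\tau\rangle-\ell(y,v)\}.$$

Comparing this with (4) gives (10). Property (C) follows because $\mathcal H\psi$ is continuous. ∎

Now consider triangulations of $\mathbf G$ that are *uniformly parametrized*. By this we mean that every cell is $\omega(\sigma)$, where $\sigma$ is a Euclidean simplex of diameter $O(h)$ and $\omega$ is one of finitely many fixed $C^1$ maps from compact convex sets into $\mathbf G$. This covers subdivisions of a fixed $C^1$ triangulation, and also exponential charts.

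Let $s_i$ be the vertices of $\sigma$ and put $z_i=\omega(s_i)$. Let $w=\omega(s)$, where $s=\sum b_is_i$ has barycentric coordinates $b_i$. Averaging the expansions $z_i=w+D\omega(s)(s_i-s)+o(h)$ gives, uniformly over all cells,

$$\sum b_iz_i=w+o(h). \tag{11}$$

Put $B=\max_v\|A(v)\|$, assumed positive, and $\tau=h/B$. From $y$, with probability $\theta$, the chain flows to $w=e^{\tau A(v)/\theta}y$ and then jumps to $z_i$ with probability $b_i$. Otherwise it stays at $y$. Here either $\theta=1$ or $\theta=\|A(v)\|/B$, and no flow is needed when $\theta=0$.

The weights in [4, Eqs. (30)–(31)] contain the vector $A(v)y/B$ where a scalar is required, and these are two ways of making them precise. They coincide when $\|A(v)\|$ is constant, as in the simulation in [4]. Theorem 2 itself does not depend on this choice.

Take for $\mathbf L_h$ the vertices in $\mathbf L^\circ$. Count as boundary nodes those from which a vertex in $\mathcal T$ can be reached in one step; they lie within $O(h)$ of $\partial\mathcal T$. For either choice of $\theta$ we have $\|\tau A(v)/\theta\|\le h$, so (11) gives

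$$\bar z-y=\theta(w-y)+o(h)=\tau A(v)y+o(h).$$

Hence $\varepsilon_h\to0$, and Theorem 2 applies whenever (B) holds. If the maps $\omega$ are $C^2$, the remainders are $O(h^2)$ and $\varepsilon_h=O(h)$.

### 5.2. An Error Estimate

For the scheme (9) the estimate (10) is uniform in $\psi$, so the subsequences can be dropped from the proof. Let $\beta_h(r)$ be the supremum of $|V^h(y)-V(x)|$ over $x\in\mathbf L$ and $y\in\mathbf L_h$ with $\|x-y\|\le r$ and $\operatorname{dist}(y,\partial\mathcal T)\le r$, taken to be $0$ if there are no such pairs. Under (B), it tends to $0$ as $h,r\to0$.

**Proposition 6.** *Let $\lambda>0$, let $V\in C(\mathbf L)$ be a viscosity solution of (4), and let $V^h$ solve (7) for the scheme (9). If all boundary nodes lie within distance $r>0$ of $\partial\mathcal T$, then*

$$\max_{\mathbf L_h}|V^h-V|\le\max\left\{\beta_h(r),\ \frac1\lambda\Big(\mu(r)+\frac{2\sqrt N\,\operatorname{osc}V}{r^2}\,\varepsilon_h\Big)\right\}.$$

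*Proof.* Take $K>\operatorname{osc}V/r^2$. Let $M\ge\max(V^h-V)$ be the maximum of $V^h(y)-\phi_x(y)$, attained at $(x,y)=(a,b)$. Lemma 1 gives $\|a-b\|<r$.

If $\operatorname{dist}(b,\partial\mathcal T)\le r$, then $M\le V^h(b)-V(a)\le\beta_h(r)$. Otherwise $b$ is an interior node and $a\in\mathbf L^\circ$. The function $\psi=\phi_a+M$ lies above $V^h$ and touches it at $b$, so $F^h\psi(b)\ge\psi(b)$ by (M). By (2), $\psi$ is affine on $\mathbf G$ with $q=-2Ka$. Lemma 1 and (10) now give

$$\lambda M-\mu(r)\le\mathcal H\psi(b)\le2K\sqrt N\,\varepsilon_h.$$

Let $K\downarrow\operatorname{osc}V/r^2$. The change of signs used in Theorem 2 preserves (10), so it gives the same bound for $V-V^h$. ∎

**Example 7.** In the normalized minimum time problem on $SU(2)$ considered in [4], $\ell\equiv1$. Thus $\mu\equiv0$, and the value function lies between $0$ and $1/\lambda$. If it is a continuous viscosity solution, the error is at most $\max\{\beta_h(r),\,2\sqrt2\,\varepsilon_h/(\lambda r)^2\}$.

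## 6. Conclusion

We have derived the convergence theorem of [4] from the definition of a viscosity solution and compactness alone. The argument uses neither controllability nor smoothness of $\partial\mathcal T$, and it needs consistency only on affine functions. As in [4], the continuity of $V$ and the boundary condition (B) remain hypotheses. To turn Proposition 6 into a rate of convergence, one would also have to estimate the boundary error $\beta_h(r)$, which is not done here.
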